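# A Nearly Linear Time Solver for Local Saddle Point Problems under Weyl Bounds for $A$ and $BB^T$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of the relaxed Hermitian and skew-Hermitian splitting (RHSS) method for saddle point problems solves one system with $A$ and one with $BB^T$, but the number of steps depends on how the blocks fit together. In this paper, separate spectral assumptions on these two matrices are shown to suffice for solving the whole problem in nearly linear time. We consider bounded matrices with short-range couplings on $N^d$ sites, $d=2,3$, where $A$ is symmetric positive semidefinite. The principal submatrices of $A$ and $BB^T$ on cubes are assumed to obey Weyl's eigenvalue bound for second-order operators, except on a given set of codimension one. For every consistent system, a randomized algorithm then reduces the residual to $\varepsilon$ times the norm of the solution in $N^d\,\mathrm{polylog}(N/\varepsilon)$ exact arithmetic operations. It needs no inf-sup condition, rank condition, coarse grids or near-null vectors. The same bound holds for bounded local nonsymmetric matrices whose Hermitian part is positive semidefinite and obeys the Weyl bound. The assumptions are verified for element-free Galerkin discretizations of the Poisson and Stokes problems with regular nodes and exact integration. Finally, we show that replacing either Weyl bound by the mere existence of a fast solver would give a nearly quadratic algorithm for polynomially conditioned dense systems.

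*Mathematics subject classification:* 65F10, 65N55, 65Y20.

*Key words:* Saddle point problems, Element-free Galerkin method, RHSS preconditioner, Multilevel iteration, Weyl bound, Computational complexity.

## 1. Introduction

Meshfree methods build their trial functions from a cloud of nodes. In the element-free Galerkin (EFG) method [2] these functions do not interpolate, so essential boundary conditions are commonly imposed by Lagrange multipliers. Incompressibility adds further multipliers throughout the domain. The resulting linear system is

$$
\mathcal Ax\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\ \lambda\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}\equiv b, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $B\in\mathbb R^{m\times n}$. The usual theory of optimal solvers for (1.1) rests on an inf-sup condition, which identifies the Schur complement, and often on a hierarchy of grids; see [3, 5, 12]. A meshfree discretization comes with neither. Algebraic multigrid has nevertheless been applied to such systems with good numerical results [15].

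Splitting methods avoid the Schur complement. The HSS method was introduced by Bai, Golub and Ng [1] and applied to (1.1) by Benzi and Golub [4]. For EFG systems with $A$ definite and $B$ of full rank, Cao, Yao, Jiang and Niu [7] proposed the relaxed preconditioner

$$
\mathcal P_{RHSS}=\frac1\alpha\begin{bmatrix}A&0\\0&\alpha I\end{bmatrix}\begin{bmatrix}\alpha I&B^T\\-B&0\end{bmatrix},
$$

which requires only solves with $A$ and $BB^T$. They proved that preconditioned GMRES stops within $m+1$ steps. They also proved that the nonunit eigenvalues lie in $[\alpha\mu_m,\alpha\mu_1]$, where $\mu_m$ and $\mu_1$ are the extreme eigenvalues of $(BB^T)^{-1}BA^{-1}B^T$. In their Stokes experiment, $\mu_1/\mu_m$ grows from about $156$ to about $2270$ when the node spacing is divided by four. This leaves a basic question. If each of $A$ and $BB^T$ behaves like a discrete elliptic operator, is (1.1) itself easy, whatever the relation between the blocks?

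The closest earlier work is that of Notay [20, 21]. He transforms (1.1) so that its diagonal blocks resemble $A$ and $BB^T$, and proves a uniform two-grid bound when good prolongations for these blocks are supplied. A two-grid bound leaves a coarse problem of comparable size unsolved. Multilevel theory for nonsymmetric matrices needs further conditions, such as stability of the coarse correction on every level [18]; see also [19, 25]. Nearly linear algebraic solvers are known for symmetric diagonally dominant matrices [22] and for certain positive definite matrices with an energy decomposition [10], while several slightly larger classes are as hard as general systems [13]. For general short-range matrices on $N^d$ sites, classical nested dissection [16] costs $O(N^3)$ operations if $d=2$ and $O(N^6)$ if $d=3$.

In this paper, the question is answered affirmatively for bounded, short-range matrices in two and three dimensions. Ellipticity is understood only as an eigenvalue count: on a cube of side $R$, each of $A$ and $BB^T$ has $O((1+R^2t)^{d/2})$ eigenvalues below $t$. No count is assumed for cubes that meet a given set of codimension one, which may carry boundary or interface constraints. Under these assumptions, Theorem 3.4 gives a randomized solver with $N^d\,\mathrm{polylog}(N/\varepsilon)$ arithmetic operations. It follows from Theorem 3.3, which also covers matrices whose Hermitian part is positive semidefinite and obeys the count, with an arbitrary bounded, short-range skew-Hermitian part. We know of no published nearly linear bound for either class.

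The proof combines a multilevel iteration that needs no stability of coarse corrections with coarse spaces computed from the matrix. Several ingredients have precedents. Nested loops with averaging appear in the sliding methods of Lan and Ouyang [14] and of Kovalev and Borodich [11], who also add squared residuals to a saddle point problem. The bound in [11] loses a constant factor per loop, which here would cost a power of $N$; our estimate has no such loss. The approximation property we use is of the type in [24]. Coarse spaces made from smoothed random vectors come from adaptive aggregation [6] and local deflation [17]. We analyze them by polynomial localization [8] and a randomized range argument [9].

The paper is organized as follows. Section 2 introduces the class of matrices and the model problems. Section 3.1 defines the iteration, Section 3.2 proves its convergence, and Section 3.3 constructs the coarse spaces. The operation count and the main theorems are in Section 3.4. Section 4 treats the model problems and the need for both eigenvalue bounds. Conclusions are drawn in Section 5.

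## 2. Local Matrices and the Element-free Galerkin Method

### 2.1. Local matrices and the Weyl bound

Let $d\in\{2,3\}$, $N=4^J$ with $J\ge1$, and $\Lambda=\{0,\dots,N-1\}^d$. The points of $\Lambda$ are called *sites*. Every unknown, including every multiplier, is assigned to a site, with at most $\rho$ unknowns per site. Sites may be empty. Distances between sites are measured in the maximum norm, while $\|\cdot\|$ denotes the Euclidean or spectral norm.

A matrix has *range* $a$ if it only couples unknowns whose sites are at distance at most $a$. It is *local* if it has range one. A quasi-uniform node cloud with spacing $h$ and supports of diameter $O(h)$ gives local matrices when the nodes are sorted into boxes of side $O(h)$. On a fixed domain, $N^d$ is then proportional to the number of unknowns.

A *cube of side $R$* is a translate of $\{0,\dots,R-1\}^d$ in $\mathbb Z^d$. For a cube $Q$, let $X_Q$ be the principal submatrix of $X$ belonging to the unknowns in $Q$, and let $\chi_Q$ be the coordinate projector onto these unknowns.

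**Definition 2.1.** A set $\Sigma\subset\Lambda$ is *thin*, with constant $C_\Sigma$, if for all integers $1\le s\le R$ the part of $\Sigma$ in any cube of side $R$ can be covered by at most $C_\Sigma(R/s)^{d-1}$ cubes of side $s$.

Examples are the empty set and a layer of bounded width along a fixed Lipschitz boundary, dilated by $N$.

**Definition 2.2.** A symmetric positive semidefinite matrix $X$ satisfies the *Weyl bound outside $\Sigma$*, with constant $C_W$, if

$$
\#\{\text{eigenvalues of }X_Q\text{ in }[0,t]\}\le C_W(1+R^2t)^{d/2} \tag{2.1}
$$

for all $t>0$, all $R\ge1$ and all cubes $Q$ of side $R$ disjoint from $\Sigma$.

The standard $(2d+1)$-point Laplacian $L$ satisfies (2.1). Indeed, on a grid with $R'=O(R)$ points per side its eigenvalues are

$$
\sum_{l=1}^d4\sin^2\frac{\pi j_l}{2R'+2}\ \ge\ \frac{4|j|^2}{(R'+1)^2},\qquad j\in\{1,\dots,R'\}^d.
$$

By the Courant–Fischer theorem, (2.1) passes to principal submatrices. It also passes, with a new constant, from $X$ to any positive semidefinite $Y$ such that $x^TYx\ge c\,x^TXx$ for all $x$ supported outside $\Sigma$, where $c>0$ is fixed.

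The bound says nothing about eigenvectors. For example, if $B^T$ is the central difference gradient on a collocated grid, then in the interior $BB^T$ is a direct sum of $2^d$ scaled Laplacians. Thus (2.1) holds in spite of the checkerboard modes.

### 2.2. The EFG formulation

We use the nodes, basis and weight of [7], with all integrals evaluated exactly. Take regular nodes of spacing $h$ on the unit square, with $1/h$ even, and rescale so that the nodes are integer points. Let

$$
w(t)=\begin{cases}\frac23-4\tau^2+4\tau^3,&\tau\le\frac12,\\[2pt] \frac43(1-\tau)^3,&\frac12\le\tau\le1,\\[2pt] 0,&\tau\ge1,\end{cases}\qquad \tau=\frac{|t|}{2.5}.
$$

The shape functions $\phi_j$ are defined by letting $\sum_ju_j\phi_j(x)$ be the value at $x$ of the linear polynomial $q$ that minimizes $\sum_jw(x_1-j_1)w(x_2-j_2)(q(j)-u_j)^2$.

For the Poisson problem with essential boundary $\Gamma_u$, the blocks are

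$$
A_{ij}=\int\nabla\phi_i\cdot\nabla\phi_j+\beta h\int_{\Gamma_u}\phi_i\phi_j,\qquad B_{kj}=\int_{\Gamma_u}\zeta_k\phi_j. \tag{2.2}
$$

We allow any penalty with $0\le\beta h\le C$. The multiplier functions $\zeta_k$ may be any uniformly bounded functions whose supports have bounded diameter, with boundedly many supports meeting each unit segment. For the Stokes problem we take two copies of (2.2) and one constant pressure on each $2\times2$ background cell. Each cell adds to $B$ the row $u\mapsto-\int_{\rm cell}\nabla\cdot u$.

With sites given by squares of a fixed, sufficiently large side, these matrices are local and $N=O(1/h)$. After division by a constant, $\|A\|+\|B\|\le1$.

Away from the boundary, $\phi_j=\phi(\cdot-j)$ for a single function $\phi$. Put $m_0(t)=\sum_{i\in\mathbb Z}w(t-i)$ and $\psi_0=w/m_0$. The numbers $\psi_0(t-i)$ form a probability distribution on $i\in\mathbb Z$; call its mean $\mu(t)$ and its variance $v(t)$. The functions $1$, $j_1-\mu(x_1)$ and $j_2-\mu(x_2)$ are orthogonal for the product distribution. Hence

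$$
\phi(x)=\psi_0(x_1)\psi_0(x_2)\bigl(1+a(x_1)+a(x_2)\bigr),\qquad a(t)=-\frac{\mu(t)\,(t-\mu(t))}{v(t)}. \tag{2.3}
$$

By symmetry, $\mu(t)=t$ and $a(t)=0$ at the integers.

## 3. The Averaged Multilevel Solver

Throughout this section, $\mathcal A$ is a real local matrix of order $n_0$, not necessarily of the form (1.1), and

$$
\|\mathcal A\|\le1,\qquad \mathcal H=\tfrac12(\mathcal A+\mathcal A^T)\succeq0. \tag{3.1}
$$

We assume that $b$ lies in the range of $\mathcal A$. Let $x^*$ be the solution of $\mathcal Ax=b$ of least norm, and let $0<\varepsilon\le\frac12$.

### 3.1. The transformed system and the averaged iteration

Put $\sigma=\varepsilon^2/(4N)$ and $E=\mathcal H+\mathcal A^T\mathcal A$. We solve

$$
\mathcal Mx=c,\qquad \mathcal M=(I+\mathcal A^T)\mathcal A+\sigma I,\qquad c=(I+\mathcal A^T)b. \tag{3.2}
$$

Both $\mathcal M$ and $E$ have range two, and $0\preceq E\preceq2I$. The symmetric part of $\mathcal M$ is $E+\sigma I$. For any matrix $\mathcal M$ with positive definite symmetric part we write $\|x\|_{\mathcal M}=(x^T\mathcal Mx)^{1/2}$.

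Part (c) of the following lemma is where the two RHSS matrices enter.

**Lemma 3.1.** *Let (3.1) hold, and let $\mathcal M$ and $c$ be given by (3.2).*

*(a) For all $x$, $\|\mathcal Mx\|^2\le5\|x\|_{\mathcal M}^2$.*

*(b) If $\|x-\mathcal M^{-1}c\|_{\mathcal M}\le\frac\varepsilon4\|\mathcal M^{-1}c\|_{\mathcal M}$, then $\|b-\mathcal Ax\|\le\varepsilon\|x^*\|$.*

*(c) If $\mathcal A$ has the form (1.1), then $E\succeq\frac13\operatorname{diag}(A,BB^T)$.*

*Proof.* We have $\|x\|_{\mathcal M}^2\ge\|\mathcal Ax\|^2+\sigma\|x\|^2$ and $\|\mathcal Mx\|\le2\|\mathcal Ax\|+\sigma\|x\|$. The Cauchy–Schwarz inequality gives (a), since $4+\sigma\le5$.

Let $e=\mathcal M^{-1}c-x^*$. Then $\mathcal Me=-\sigma x^*$, so

$$
\|e\|_{\mathcal M}^2\le\sigma\|x^*\|\|e\|\le\sqrt\sigma\,\|x^*\|\|e\|_{\mathcal M}.
$$

Thus $\|e\|_{\mathcal M}\le\frac\varepsilon4\|x^*\|$ and $\|\mathcal M^{-1}c\|_{\mathcal M}\le2\|x^*\|$. Part (b) follows from $\|b-\mathcal Ax\|\le\|x-x^*\|_{\mathcal M}$.

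For (c), we have $x^TEx\ge u^TAu+\|Au+B^T\lambda\|^2$. Since $0\preceq A\preceq I$,

$$
\|B^T\lambda\|^2\le2\|Au+B^T\lambda\|^2+2u^TAu.
$$

Therefore $u^TAu+\|B^T\lambda\|^2\le3x^TEx$. □

Let $\mathbb R^{n_0}=V_0\supset V_1\supset\dots\supset V_\ell$, where $\ell\ge1$ and $V_\ell=\{0\}$ is allowed. Let the columns of $U_k$ be an orthonormal basis of $V_k$, with $U_0=I$ and $U_{k+1}=U_kZ_k$. Set

$$
\mathcal M_k=U_k^T\mathcal MU_k,\qquad \Pi_k=U_kU_k^T,\qquad P_k=\Pi_k-\Pi_{k+1}.
$$

**Algorithm 3.1.** *(One sweep of the averaged iteration for $\mathcal Mx=c$)*

Let $\nu$ be a positive integer. Set $z_k=0$ for $0\le k<\ell$, and replace $x$ by $x+\mathrm{Cycle}(0,c-\mathcal Mx)$. The vectors $z_k$ keep their values between calls. The procedure $\mathrm{Cycle}(k,g)$ is as follows.

1. If $k=\ell$, return $\mathcal M_\ell^{-1}g$.
2. Otherwise perform the following pass $\nu$ times if $k=0$, and four times if $k>0$:
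$$
\begin{aligned}
y&=z_k+Z_k\,\mathrm{Cycle}\bigl(k+1,\;Z_k^T(g-\mathcal M_kz_k)\bigr),\\
z_k&\leftarrow z_k+\tfrac15(I-Z_kZ_k^T)(g-\mathcal M_ky).
\end{aligned}
$$
3. Return the arithmetic mean of the vectors $y$ from step 2.

### 3.2. Analysis of the averaged iteration

The next theorem uses only the norm on the finest level. The Galerkin matrices $\mathcal M_k$ need not have any approximation property of their own.

**Theorem 3.1.** *Let $\mathcal M$ be any matrix with positive definite symmetric part such that, for all $x$,*

$$
\|\mathcal Mx\|^2\le5\|x\|_{\mathcal M}^2,\qquad \|P_kx\|^2\le\kappa\,4^k\|x\|_{\mathcal M}^2\quad(0\le k<\ell). \tag{3.3}
$$

*Then one sweep of Algorithm 3.1 multiplies the $\mathcal M$-norm of the error by at most $(5\kappa\ell/\nu)^{1/2}$.*

*Proof.* Let $g_0=c-\mathcal Mx$, and let $e^*=\mathcal M^{-1}g_0$ be the exact correction. Level $k<\ell$ performs $\nu_k=\nu4^k$ passes in all. Number the calls on level $\ell$ by $t=1,\dots,T$, where $T=\nu_{\ell-1}$. If call $t$ returns $v$, define, with the current values of the $z_k$,

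$$
x^t=\sum_{k<\ell}U_kz_k+U_\ell v,\qquad e^t=x^t-e^*.
$$

The updates preserve $Z_k^Tz_k=0$, so $P_kx^t=U_kz_k$. By induction on $k$, the argument of a call on level $k$ is

$$
g=U_k^T\Bigl(g_0-\mathcal M\sum_{j<k}U_jz_j\Bigr). \tag{3.4}
$$

For $k=\ell$ this gives

$$
\Pi_\ell\mathcal Me^t=0. \tag{3.5}
$$

A pass on level $k$ covers an interval $\mathcal I$ of $T/\nu_k$ consecutive values of $t$. The vectors $z_0,\dots,z_k$ are constant on this interval. By downward induction on $k$, the vector $U_ky$ of this pass is the mean of $\Pi_kx^t$ over $\mathcal I$. Hence (3.4) gives

$$
g-\mathcal M_ky=-U_k^T\mathcal M\bar e_{\mathcal I},
$$

where $\bar e_{\mathcal I}$ is the mean of $e^t$ over $\mathcal I$.

Put $a_k=U_kz_k-P_ke^*$. Before the update, $a_k=P_ke^t$ for every $t\in\mathcal I$. The update replaces it by $a_k^+=a_k-\frac15P_k\mathcal M\bar e_{\mathcal I}$. Expanding the square and applying Jensen's inequality to the quadratic term, we get

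$$
\frac{\|a_k^+\|^2-\|a_k\|^2}{\nu_k}\le\frac1T\sum_{t\in\mathcal I}\Bigl(-\frac25(e^t)^TP_k\mathcal Me^t+\frac1{25}\|P_k\mathcal Me^t\|^2\Bigr).
$$

Sum over all passes on all levels. On each level the left side telescopes, starting from $a_k=-P_ke^*$. On the right side, the $P_k$ are mutually orthogonal, and $\sum_kP_k\mathcal Me^t=\mathcal Me^t$ by (3.5). Therefore

$$
-\sum_{k<\ell}\frac{\|P_ke^*\|^2}{\nu_k}\le\frac1T\sum_{t=1}^T\Bigl(-\frac25\|e^t\|_{\mathcal M}^2+\frac1{25}\|\mathcal Me^t\|^2\Bigr)\le-\frac1{5T}\sum_{t=1}^T\|e^t\|_{\mathcal M}^2.
$$

The error after the sweep is the mean $\bar e$ of all $e^t$. By convexity and (3.3),

$$
\|\bar e\|_{\mathcal M}^2\le5\sum_{k<\ell}\frac{\|P_ke^*\|^2}{\nu4^k}\le\frac{5\kappa\ell}{\nu}\|e^*\|_{\mathcal M}^2.
$$

This is the asserted bound. □

### 3.3. Construction and analysis of the coarse spaces

From now on, $E$ satisfies the Weyl bound outside a thin set $\Sigma$. Put

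$$
p=\lceil C_0\log_2(N/\varepsilon)\rceil,\qquad r=\bigl\lceil C_W\bigl(1+(12p+1)^2\bigr)^{d/2}\bigr\rceil,\qquad \nu=160pJ.
$$

Since $r=O(p^d)$, we can choose $C_0$, depending only on $d$, $\rho$ and $C_W$, so that

$$
p>J,\qquad 49N^d2^{-p}\le\sigma,\qquad N^d\bigl(r^{3/2}2^{-p/4}+J\rho r2^{-p/2}\bigr)\le\varepsilon/N. \tag{3.6}
$$

A *dyadic cube of level $k$* is a set $2^kj+\{0,\dots,2^k-1\}^d\subset\Lambda$ with $j\in\mathbb Z^d$. For such a cube $Q$, let $Q^*$ consist of the points of $\mathbb Z^d$ within distance $6p2^k$ of $Q$. It is a cube of side $(12p+1)2^k$. We call $Q$ *regular* if $1\le k\le J$ and $Q^*\cap\Sigma=\emptyset$. The children of a regular cube are regular or are single sites.

Let $\mathcal T_0$ be the partition of $\Lambda$ into sites. The partition $\mathcal T_k$ is obtained from $\mathcal T_{k-1}$ by merging the children of each regular cube of level $k$. Our spaces have the form

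$$
V_k=\bigoplus_{Q\in\mathcal T_k}V_Q,
$$

where $V_Q$ consists of vectors supported in $Q$. For a single site, $V_Q$ contains all such vectors.

**Algorithm 3.2.** *(Construction of the coarse spaces)* For $k=1,\dots,J$:

1. Draw an $n_0\times r$ matrix $G_k$ with independent standard normal entries.
2. Consider the map sending $v$ to the result of $2p$ sweeps of Algorithm 3.1 for $(E+4^{-k}I)y=4^{-k}v$, with zero initial guess and spaces $V_0\supset\dots\supset V_{k-1}\supset\{0\}$. Apply this map $p$ times to each column of $G_k$, and call the resulting matrix $Y_k$.
3. For each regular cube $Q$ of level $k$, set $V_Q=\operatorname{range}(\Pi_{k-1}\chi_QY_k)$.

In step 3, $\Pi_{k-1}$ commutes with $\chi_Q$. Hence $V_Q$ is supported in $Q$, and $V_k\subset V_{k-1}$. Step 2 approximates multiplication by

$$
F_k=(I+4^kE)^{-p}.
$$

**Lemma 3.2.** *For each regular cube $Q$ of level $k$ there is a matrix $X$ of rank at most $r$ such that $\|\chi_QF_k-X\|\le3\cdot2^{-p}$.*

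*Proof.* We use Bernstein's theorem [23, Theorem 8.2]. If a function is analytic and bounded by $M$ inside an ellipse with foci $0$ and $2$ and with sum of semiaxes $\varrho>1$, then some polynomial of degree at most $j$ approximates it on $[0,2]$ with error at most $2M\varrho^{-j}/(\varrho-1)$.

Let $f(t)=(1+4^kt)^{-p}$, and take the ellipse with leftmost point $-4^{-k}/2$. We may take $M=2^p$, and $\varrho\ge1+2^{-k}$, so $\varrho^{2^k}\ge2$. Hence a polynomial $q$ of degree at most $3p2^k$ satisfies

$$
|f-q|\le2^{k+1-2p}\le2^{-p}\quad\text{on }[0,2].
$$

Since $E$ has range two, $\chi_Qq(E)=\chi_Qq(E_{Q^*})$, where $q(E_{Q^*})$ is extended by zeros. By (2.1), $E_{Q^*}$ has at most $r$ eigenvalues in $[0,4^{-k}]$. At all its other eigenvalues, $f\le2^{-p}$ and therefore $|q|\le2\cdot2^{-p}$. Deleting those eigenvalues from the spectral decomposition of $q(E_{Q^*})$, and multiplying by $\chi_Q$, gives $X$. □

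**Theorem 3.2.** *Let $E$ satisfy the Weyl bound outside $\Sigma$. With probability at least $1-\varepsilon/N$, the spaces of Algorithm 3.2 satisfy*

$$
\|P_kx\|^2\le8p\,4^k\,x^T(E+\sigma I)x\qquad\text{for all }x\text{ and }0\le k<J. \tag{3.7}
$$

*Proof.* For each regular cube $Q$, of level $k$ say, fix $X$ as in Lemma 3.2. This matrix does not depend on the random choices. Write $X=XWW^T$, where $W$ has $r'=\operatorname{rank}X$ orthonormal columns. Let $G'$ and $Y'$ be the first $r'$ columns of $G_k$ and $Y_k$.

The matrix $W^TG'$ is a square standard Gaussian matrix. The norm of row $i$ of its inverse is the reciprocal of the distance from column $i$ to the span of the other columns. That distance is distributed as the modulus of a standard normal variable, so it is below $\tau$ with probability at most $\tau$. It follows that

$$
\Pr\bigl\{\|(W^TG')^{-1}\|>2^{p/4}\bigr\}\le r^{3/2}2^{-p/4}.
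$$

Markov's inequality gives $\Pr\{\|G_k\|_F>2^{p/4}\}\le\rho N^dr2^{-p/2}$. There are fewer than $N^d$ regular cubes. By (3.6), with probability at least $1-\varepsilon/N$ none of these events occurs. We assume this and argue by induction on $k$.

Suppose that (3.7) holds for $P_0,\dots,P_{k-2}$, which is no restriction if $k=1$. We have

$$
\sigma\le4^{-k},\qquad \|E+4^{-k}I\|\le3,\qquad \|\Pi_{k-1}x\|^2\le4^kx^T(E+4^{-k}I)x.
$$

Thus the matrix and spaces in step 2 satisfy (3.3) with $\kappa=8p$. By Theorem 3.1, each sweep at least halves the error in the norm of $E+4^{-k}I$. In this norm the exact solution has size at most $2^{-k}\|v\|$, and the Euclidean norm is at most $2^k$ times this norm. So $2p$ sweeps give $(I+4^kE)^{-1}v$ with Euclidean error at most $4^{-p}\|v\|$. Since $\|(I+4^kE)^{-1}\|\le1$,

$$
\|Y_k-F_kG_k\|_F\le\bigl((1+4^{-p})^p-1\bigr)\|G_k\|_F\le2^{-p}\|G_k\|_F.
$$

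For a regular cube $Q$ of level $k$, put $\Theta=(W^TG')^{-1}W^T$. Then $XG'\Theta=X$, and hence

$$
\chi_Q(F_k-Y'\Theta)=(\chi_QF_k-X)(I-G'\Theta)+\chi_Q(F_kG'-Y')\Theta.
$$

The norm of this matrix is at most $3\cdot2^{-p}(1+2^{p/2})+2^{-p/2}\le7\cdot2^{-p/2}$.

The vector $P_{k-1}x$ vanishes outside the regular cubes of level $k$. On such a cube, its norm is the distance from $\Pi_{k-1}\chi_Qx$ to $V_Q$. As $\Pi_{k-1}\chi_QY'\Theta x\in V_Q$,

$$
\|\chi_QP_{k-1}x\|\le\|\chi_Q(x-F_kx)\|+7\cdot2^{-p/2}\|x\|.
$$

Squaring, summing over $Q$ and using (3.6), we obtain

$$
\|P_{k-1}x\|^2\le2\|x-F_kx\|^2+2\sigma\|x\|^2.
$$

Finally, $f(t)=(1+4^kt)^{-p}$ satisfies $(1-f(t))^2\le1-f(t)\le p4^kt$ for $t\ge0$. Therefore $\|P_{k-1}x\|^2\le2p4^kx^T(E+\sigma I)x$, which is (3.7) for $P_{k-1}$. □

### 3.4. Implementation and complexity

Arithmetic operations, comparisons, square roots and standard normal samples have unit cost. The symbol $\tilde O$ hides a factor $C\log^a(N/\varepsilon)$, where $a$ is an absolute constant and $C$ depends only on $\rho$, $C_W$ and $C_\Sigma$.

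Call two cubes of $\mathcal T_k$ *adjacent* if their distance is at most two. A *box* is a product of integer intervals.

**Lemma 3.3.** *Each cube of $\mathcal T_k$ is adjacent to $O(1)$ others. A box with longest side $R$ contains at most $(R/2^k)^d$ cubes of $\mathcal T_k$ of side $2^k$, and $O(p^d(R/s)^{d-1})$ of each side $s<2^k$.*

*Proof.* A cube of $\mathcal T_k$ of side less than $2^k$ has a parent that is not regular.

Suppose that $Q\in\mathcal T_k$ has side $s$ and is adjacent to $Q'\in\mathcal T_k$ of side at most $s/4$. Then $Q$ is regular. If $\hat Q$ is the parent of $Q'$, every point of $\hat Q^*$ is within distance $2+s/2+3ps\le6ps$ of $Q$. So $\hat Q$ is regular, a contradiction. Hence adjacent cubes differ in side by a factor of at most two, which proves the first claim.

The count for side $2^k$ follows by volume. A cube of side $s<2^k$ in the box lies within distance $14ps$ of a point of $\Sigma$. These points lie in a cube of side $29pR$, so they are covered by at most $C_\Sigma(29R/s)^{d-1}$ cubes of side $ps$. Only $O(p^d)$ dyadic cubes of side $s$ are within distance $14ps$ of each covering cube. □

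Since $d\ge2$ and $4^k\le N$, Lemma 3.3 gives

$$
|\mathcal T_k|=\tilde O(N^d2^{-kd}+N^{d-1}),\qquad 4^k|\mathcal T_k|=\tilde O(N^d). \tag{3.8}
$$

Choose an orthonormal basis in each $V_Q$, whose dimension is at most $\max(r,\rho)$. Then $Z_k$ is block diagonal, and the Galerkin matrices of $\mathcal M$ and $E$ couple only adjacent cubes. One pass on level $k$, excluding the recursive call, costs $\tilde O(|\mathcal T_k|)$. By (3.8), a sweep costs $\tilde O(N^d)$ apart from the solves on the last level.

The unknowns near $\Sigma$ are never aggregated, so the last level can still be large. We treat it by nested dissection [16].

**Lemma 3.4.** *After a symmetric permutation, $\mathcal M_J$ has an LU factorization with $\tilde O(N^{d-1})$ nonzero entries. It can be computed in $\tilde O(N^d)$ operations.*

*Proof.* The symmetric part of $\mathcal M_J$ is positive definite, so elimination without pivoting is possible in every symmetric ordering.

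For a box $D$ with longest side $R_D$, let $\omega(D)$ be the sum of the sides of the cubes of $\mathcal T_J$ contained in $D$. Since $2^J=\sqrt N$, Lemma 3.3 gives

$$
\omega(D)=\tilde O\bigl(R_D\,\varphi(R_D)\bigr),\qquad \varphi(R)=R^{d-2}+(R/\sqrt N)^{d-1}.
$$

We build a tree of boxes with root $\Lambda$, and assign to each box $D$ a set $S(D)$ of cubes. If $R_D<12$, then $D$ is a leaf and $S(D)$ consists of all cubes contained in $D$.

Otherwise consider the slabs of thickness two, perpendicular to a longest side, whose removal leaves two boxes of length at most $2R_D/3$ in that direction. There are at least $R_D/3$ such slabs, and a cube of side $s$ meets at most $2s$ of them. Choose a slab that meets the fewest cubes contained in $D$. These cubes form $S(D)$, and the two remaining boxes are the children of $D$. For leaves and other boxes alike,

$$
|S(D)|\le12\,\omega(D)/R_D=\tilde O(\varphi(R_D)). \tag{3.9}
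$$

The sets $S(D)$ partition $\mathcal T_J$. The tree has depth $O(\log N)$ and is built in $\tilde O(N^d)$ operations.

Eliminate descendants before ancestors. Let $S^+(D)$ consist of $S(D)$ and the cubes not contained in $D$ that are adjacent to a cube contained in $D$. Cubes contained in different children of a box are not adjacent, so these additional cubes belong to the sets $S(D')$ of ancestors $D'$. Fill occurs only along paths through eliminated unknowns. Hence the pivot rows and columns of $S(D)$ involve only $S^+(D)$, and

$$
|S^+(D)|=\tilde O(\varphi(N))=\tilde O(N). \tag{3.10}
$$

A cube in $S(D')$ has boundedly many neighbors. It therefore belongs to $S^+(D)$ for only $O(\log N)$ boxes $D$, all contained in $D'$. By (3.9) and the monotonicity of $\varphi$, the number of nonzero blocks in the factors is at most

$$
2\sum_D|S(D)|\,|S^+(D)|=\tilde O\Bigl(\sum_{D'}|S(D')|\,\varphi(R_{D'})\Bigr).
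$$

For $d=2,3$ and $R\le N$ we have $\varphi(R)\le1+2RN^{(d-3)/2}$. Since boxes of equal depth are disjoint,

$$
\sum_{D'}|S(D')|=|\mathcal T_J|=\tilde O(N^{d-1}),\qquad \sum_{D'}|S(D')|R_{D'}=\tilde O(\omega(\Lambda))=\tilde O(N^{(d+1)/2}).
$$

Thus there are $\tilde O(N^{d-1})$ nonzero blocks, each of size $\tilde O(1)$. Up to a constant, the work of elimination is at most the number of nonzero entries times the largest length of a pivot row. By (3.10) it is $\tilde O(N^d)$. □

We can now state the main results. The input consists of the nonzero entries of $\mathcal A$, the sites of the unknowns, $\Sigma$, $C_W$, $b$ and $\varepsilon$.

**Theorem 3.3.** *Let $d\in\{2,3\}$, and let $\mathcal A$ be a real local matrix with $\|\mathcal A\|\le1$ and positive semidefinite Hermitian part $\mathcal H$. Suppose that $\mathcal H+\mathcal A^T\mathcal A$ satisfies the Weyl bound outside a thin set $\Sigma$; this holds in particular if $\mathcal H$ does. Let $b\in\operatorname{range}\mathcal A$ and $0<\varepsilon\le\frac12$. Then Algorithms 3.1 and 3.2 compute, in $\tilde O(N^d)$ operations, a vector $x$ which with probability at least $1-\varepsilon/N$ satisfies*

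$$
\|b-\mathcal Ax\|\le\varepsilon\|x^*\|. \tag{3.11}
$$

*Proof.* Algorithm 3.2 uses $2Jrp^2$ sweeps whose last space is $\{0\}$. Each costs $\tilde O(N^d)$. The blocks of $Z_{k-1}$ are obtained by Gram–Schmidt orthogonalization of the block rows of $U_{k-1}^TY_k$ belonging to the regular cubes of level $k$; the remaining blocks are identities. This step, the tests for regularity and the Galerkin products also cost $\tilde O(N^d)$.

Factor $\mathcal M_J$ by Lemma 3.4. A sweep for (3.2) with $\ell=J$ calls the last level $\nu4^{J-1}=\tilde O(N)$ times, at a cost of $\tilde O(N^{d-1})$ each. So the whole sweep costs $\tilde O(N^d)$.

On the event of Theorem 3.2, Lemma 3.1(a) and (3.7) give (3.3) with $\kappa=8p$. By Theorem 3.1, each sweep at least halves the error. After $\lceil\log_2(4/\varepsilon)\rceil$ sweeps from $x=0$, Lemma 3.1(b) gives (3.11). □

**Theorem 3.4.** *Let $d\in\{2,3\}$, and let (1.1) be a consistent local system with $A$ symmetric positive semidefinite and $\|A\|+\|B\|\le1$. Suppose that $A$ and $BB^T$ each satisfy the Weyl bound outside a thin set $\Sigma$. Then, for $0<\varepsilon\le\frac12$, a vector satisfying (3.11) with probability at least $1-\varepsilon/N$ can be computed in $\tilde O(N^d)$ operations. The constants depend only on $\rho$, $C_W$ and $C_\Sigma$.*

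*Proof.* Condition (3.1) holds. By Lemma 3.1(c) and the Courant–Fischer theorem, $E$ satisfies the Weyl bound outside $\Sigma$ with constant $2\cdot3^{d/2}C_W$. Apply Theorem 3.3. □

If $\mathcal A$ is nonsingular, (3.11) bounds the relative error by $\varepsilon\|\mathcal A^{-1}\|$. The cost of a prescribed relative error therefore depends on the condition number only through a power of its logarithm.

## 4. Examples

We first verify the assumptions of Theorem 3.4 for the model problems of Section 2.2. Let $\Sigma$ be a layer of sites along the boundary. Its width is fixed, and large enough that it contains the boundary multipliers and that all rows of $A$ and $B$ outside it agree with those of the infinite lattice. Below, $c>0$ denotes constants independent of $h$.

**Example 4.1.** *The Poisson problem.* No multiplier lies outside $\Sigma$, so the condition on $BB^T$ is empty. For $A$, consider

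$$
\Phi(x,\xi)=\sum_{j\in\mathbb Z^2}\phi(x-j)e^{\mathrm ij\cdot\xi}.
$$

The values $w(0)$, $w(1)$, $w(2)$ are $250/375$, $106/375$, $4/375$. Thus $w(0)>2w(1)+2w(2)$, and (2.3) shows that $\Phi(0,\xi)\ne0$ for all $\xi$. By continuity and compactness, $\int_{[0,1]^2}|\Phi(x,\xi)|^2dx\ge c$ for all $\xi$.

Parseval's identity now gives $\|u\|_{L^2}^2\ge c\sum_ju_j^2$ for every finite sum $u=\sum_ju_j\phi(\cdot-j)$. Apply this to the difference of $u$ and its unit translate in direction $l$. The $L^2$ norm of that difference is at most $\|\partial_lu\|_{L^2}$. Hence $A\succeq cL$ on vectors supported outside $\Sigma$, and $A$ satisfies the Weyl bound.

**Example 4.2.** *The Stokes problem.* Example 4.1 covers $A$. Let $q$ be a cellwise constant pressure supported outside $\Sigma$. We keep only the entries of $B^Tq$ that belong to the first velocity component at the midpoints of vertical cell edges. Integration by parts and (2.3) show that, up to sign, these entries are a convolution of the jumps of $q$ across vertical edges. The symbol of this convolution is

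$$
\bigl(\psi_0(0)+2\psi_0(2)\cos\theta_1\bigr)\bigl(I_0+(1-I_0)\cos\theta_2\bigr),\qquad I_0=\int_{-1}^1\psi_0(1+a)\,dt. \tag{4.1}
$$

Here we used that $\psi_0(1+a)$ is even, is supported in $[-2.5,2.5]$, and has integral one because its integer translates sum to one.

The first factor in (4.1) is positive. The second is positive if $I_0>\frac12$, which we now check. The Fourier transform of $w$ is $\hat w(\xi)=\frac54(\sin z/z)^4$ with $z=5\xi/8$. At the points $\xi=2\pi k$, $k\ne0$, we have

$$
\sum_{k\neq0}|z|^{-4}<0.01,\qquad |\hat w'(\xi)|\le\tfrac54\cdot3.15\,|z|^{-4}.
$$

Poisson summation for $w(t)$ and $tw(t)$ therefore gives

$$
0.99\le\tfrac45m_0(t)\le1.01,\qquad |t-\mu(t)|\le0.032.
$$

In particular $\psi_0\le0.54$. All integers but at most one are at distance at least $\frac12$ from $\mu(t)$, so $v(t)\ge0.115$. Consequently $|a|<0.3$ on $[-1,1]$. Direct integration gives $\int_{-1}^1w>1.03$, and so

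$$
I_0>\frac{0.7\cdot1.03}{1.27}>\frac12.
$$

The same argument applies to horizontal edges. Hence $\|B^Tq\|^2$ is at least a constant times the sum of the squared jumps of $q$. That is, $BB^T\succeq cL$ outside $\Sigma$, where $L$ is the Laplacian of the cell grid.

We summarize the two examples.

**Corollary 4.1.** *For the Poisson and Stokes systems of Section 2.2, with regular nodes, exact integration and a consistent right-hand side, (3.11) is attained with probability at least $1-\varepsilon/N$ in $h^{-2}\,\mathrm{polylog}(1/(h\varepsilon))$ operations. The boundary multipliers need not be inf-sup stable or linearly independent.*

One might hope that cheap RHSS steps would be enough, without both eigenvalue counts. The following reduction, based on the familiar crossbar circuit for a matrix–vector product, shows what this would imply.

**Proposition 4.1.** *Let $d=2$. Suppose that Theorem 3.4 remains true when one of the two Weyl bounds is replaced by the availability of an $\tilde O(N^2)$ solver, with relative error $\varepsilon$, for the corresponding matrix. Then, for every fixed $\gamma>0$, every dense system $T\xi=v$ of order $N$ with $\|T\|\le1$ and $\|T^{-1}\|\le N^\gamma$ can be solved to relative error $N^{-\gamma}$, with high probability, in $N^2\,\mathrm{polylog}\,N$ operations.*

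*Proof.* Let $\delta$ be a sufficiently small fixed negative power of $N$. Take unknowns $u=(\xi,y,s,\eta)$, and let $Bu=0$ stand for

$$
y_{ij}=y_{i-1,j},\qquad s_{ij}=s_{i,j-1}+T_{ij}y_{ij},\qquad \delta\eta_i=s_{iN}\qquad(1\le i,j\le N),
$$

where $y_{0j}$ means $\delta\xi_j$ and $s_{i0}=0$. Put $y_{ij}$, $s_{ij}$ and their equations at the site $(i-1,j-1)$. Put $\xi_j$ with $y_{1j}$, and put $\eta_i$ and its equation with $s_{iN}$. Then $B$ is local and bounded. Constant scaling factors are ignored below.

The columns of $B$ belonging to $(y,s,\eta)$ form a nonsingular triangular matrix. Substitution thus gives a right inverse $R$ of $B$ of polynomially bounded norm. It also gives a basis $Z$ of $\ker B$ with

$$
Z\xi=(\xi,y,s,T\xi),\qquad \|y\|^2+\|s\|^2\le2N\delta^2\|\xi\|^2.
$$

The matrices $R$, $Z$ and their transposes can be applied in $O(N^2)$ operations. Moreover,

$$
I\preceq Z^TZ\preceq3I,\qquad (BB^T)^{-1}=R^T\bigl(I-Z(Z^TZ)^{-1}Z^T\bigr)R.
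$$

So conjugate gradients for $Z^TZ$ give an $\tilde O(N^2)$ solver for $BB^T$.

Let $A$ be diagonal, with entries $\delta^2$ on $\xi$ and $1$ elsewhere. It satisfies the Weyl bound outside one side of $\Lambda$. For $f=(T^Tv,0,0,0)$ and $g=0$, the solution of (1.1) satisfies

$$
Z^TAZ\,\xi=T^Tv,\qquad \|Z^TAZ-T^TT\|\le3N\delta^2.
$$

Hence $\xi$ approximates $T^{-1}v$ to the required accuracy. Since $\|\mathcal A^{-1}\|$ is polynomially bounded, (3.11) with an inverse polynomial $\varepsilon$ suffices to compute it. This settles the case in which the bound for $BB^T$ is replaced.

For the other case take $A'=\operatorname{diag}(\tau A,I)$, $B'=[B\ \ I]$ and $f'=(\tau f,0)$. The matrix $A'$ is diagonal, and $B'B'^T\succeq I$ satisfies the Weyl bound. Eliminate the new unknowns and write the multiplier as $\tau\lambda$. This gives the previous system with its zero block replaced by $\tau I$. For a sufficiently small fixed negative power $\tau$ of $N$, the solution again gives $T^{-1}v$ to the required accuracy, and the inverse of the new saddle point matrix is polynomially bounded. □

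We know of no algorithm that solves dense systems this fast. Proposition 4.1 is a conditional obstruction and does not give an unconditional lower bound.

## 5. Conclusion

We have shown that a bounded local saddle point problem in two or three dimensions, with positive semidefinite $A$, can be solved in nearly linear time when the two RHSS matrices $A$ and $BB^T$ satisfy Weyl bounds outside a thin set. The ratio $\mu_1/\mu_m$ and the inf-sup constant do not enter the cost of attaining (3.11). For bounded local nonsymmetric matrices with positive semidefinite Hermitian part, a Weyl bound on that part alone is sufficient.

The result is a complexity bound in exact arithmetic. The powers of the logarithm are large and have not been optimized, and no claim is made about practical running times. The main theorems allow scattered nodes, but we have verified their spectral assumptions for EFG matrices only with regular nodes and exact integration.
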